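# Speedup Limits of Scale-Free Serverless Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized Adam, every worker divides its gradients by its own estimate of their size. Known linear-speedup guarantees for this method degenerate as the offset in the denominator tends to zero. We show that, under bounded gradient variance, this is unavoidable. Call an algorithm *locally scale-free* if it is unaffected when each worker's gradients are multiplied by private positive constants, one per coordinate. We consider $K$ workers with a common expected loss and unlimited communication. On smooth separable convex problems and for long enough runs, the best worst-case speedup of such algorithms is $\Theta(\log K)$ if the workers may have different noise distributions. It is $K^{1/4}$, up to a factor $O(\log^{3/2}K)$, if all workers sample from one distribution. The lower bounds also apply to the gradient norm. For zero-respecting algorithms in high dimension, with general bounded-variance oracles, they extend to the leading term of the non-convex rate.

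## 1 Introduction

Serverless training spreads a learning problem over $K$ workers who talk to their neighbors. Together they solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}F(x;\xi).
$$

A method has *speedup* $s$ if, after $T$ iterations, its error bound is that of one worker with $sT$ samples. Decentralized SGD has linear speedup, $s\asymp K$ [2].

Gao and Huang [1] proposed D-Adam and its compressed version CD-Adam. Each worker computes its own learning rate $\eta/(\sqrt{v}+\tau)$, and only model parameters are exchanged. The aim is to handle sparse features without tuning each worker. They state a non-convex rate $O(1/\sqrt{KT})$. However, their bounds contain $\tau^{-2}$ and $\tau^{-4}$, and their corollaries take $\tau$ of order $\sqrt K/L$. The recent linear-speedup analysis in [3] also needs a positive offset, which it treats as a universal constant.

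An offset that dominates $\sqrt v$ turns Adam into momentum SGD. The natural improvement of these results is therefore a linear-speedup bound that survives as $\tau\to0$. There is some reason to hope for one. Minibatch signSGD needs no offset, and with symmetric unimodal noise its majority vote has linear speedup [8].

We show that no such bound holds in terms of the gradient variance, for D-Adam or for any algorithm that shares its invariance at $\tau=0$. We also determine how much speedup remains. All workers have the same expected loss in our results, so the obstruction is different from client drift. Our contributions are as follows.

- We prove that a locally scale-free algorithm has worst-case speedup $O(\log K)$ when noise distributions may differ between workers, and $O(K^{1/4}\log^{3/2}K)$ when they are identical. The hard problems are logistic regressions with sparse weighted samples.
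- We give locally scale-free algorithms with speedups $\Omega(\log K)$ and $\Omega(K^{1/4})$ for long runs. They match the lower bounds on smooth separable convex problems, the second up to the logarithmic factor. They use unrestricted communication and are meant to locate the limit, not for practical use.
- For zero-respecting algorithms and general bounded-variance oracles, we show that the same ceilings apply to the leading $T^{-1/2}$ term of the dimension-free non-convex rate.

## 2 Related Works

**Local Adaptive Methods.** Convergence bounds for distributed Adam with local steps appear in [1, 3, 4]. Private learning rates can lead to a wrong limit when the local losses differ [5, 6]. The closest argument to ours is that of Safaryan and Richtárik [7]. They note that sign methods cannot detect a rescaling $f^{(k)}\mapsto c_kf^{(k)}$, which moves the stationary points of $f$. This obstruction disappears when the local losses agree. Other works study the effect of noise on particular update rules [9, 10, 11]. We know of no earlier bound on the speedup of all locally scale-free algorithms with a common loss.

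**Scale Invariance.** Scale-free learning was studied by Orabona and Pál [12], and its coordinatewise form was connected to Adam in [13]. We require invariance separately at each worker. The underlying statistical problem is to find the sign of a mean from groups of samples with unknown scales. The Gaussian case with one observation per scale is treated in [14].

**Proof Techniques.** Duality with polynomial approximation, and the logarithmic gain from extrapolation, are familiar from estimating unseen species [15, 16]. Our use of Markov's inequality to prevent a sign change resembles Beigel's argument [17]. The three-lines theorem was used for population recovery in [18]. The reduction from optimization to sign testing is standard [19]. Our non-convex construction adapts the chains of [20, 21].

## 3 Preliminary Knowledge

### 3.1 Problem Setup

We assume $f^{(k)}=f$ for all $k$. The proof in [1] also needs the local gradients to agree, at the step where it bounds $\|\nabla f^{(k)}(x)-\nabla f(y)\|$ by $L\|x-y\|$. We distinguish two cases.

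- **Case (A).** The distributions $\mathcal D^{(k)}$ may differ.
- **Case (B).** The distributions $\mathcal D^{(k)}$ are equal.

At iteration $t=0,\dots,T-1$, worker $k$ queries a point $x_t^{(k)}$ and receives $g_t^{(k)}=\nabla F(x_t^{(k)};\xi_t^{(k)})$, an unbiased gradient computed from a fresh independent sample. An *algorithm* specifies the queries and an output $\hat x$ as Borel functions of a random seed and all earlier gradients of all workers. These functions may depend on $K$, $T$ and the problem constants. Every topology, communication period and compressor is thus allowed.

**Definition 1.** An algorithm is *locally scale-free* if, for all constants $c_{k,j}>0$, these functions are unchanged when every $g_{t,j}^{(k)}$ is replaced by $c_{k,j}\,g_{t,j}^{(k)}$.

**Definition 2** ([20, 21])**.** An algorithm is *zero-respecting* if coordinate $j$ of each query, and of the output, is zero unless some worker has previously received a gradient with nonzero coordinate $j$.

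In D-Adam, gradients enter only through $m_t^{(k)}/(\sqrt{v_t^{(k)}}+\tau)$, where

$$
m_t^{(k)}=\beta_1m_{t-1}^{(k)}+(1-\beta_1)g_t^{(k)},\qquad v_t^{(k)}=\beta_2v_{t-1}^{(k)}+(1-\beta_2)\,g_t^{(k)}\circ g_t^{(k)}.
$$

We take $m_{-1}^{(k)}=v_{-1}^{(k)}=0$, $0<\beta_2<1$ and $0/0=0$. At $\tau=0$, both D-Adam and CD-Adam are locally scale-free. So is signSGD with majority vote, for any batch size and momentum. D-Adam started at the origin is zero-respecting. The criterion $\frac1T\sum_t\mathbb E\|\nabla f(\bar x_t)\|^2$ of [1] corresponds to returning the averaged model $\bar x_t$ at a uniformly random time.

### 3.2 Notations

Throughout, $K\ge3$ and logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between occurrences. We write $f_*=\min f$, and $\mathrm{TV}$ for total variation distance. The achievable speedup $S$ and the ceiling $\bar S$ are

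| | $S(n)$ | $\bar S(n)$ |
|---|---|---|
| Case (A) | $\min\{n,\log K\}$ | $\min\{n,\log K\}$ |
| Case (B) | $K^{1/4}$ | $K^{1/4}\log^{3/2}K$ |

## 4 Locally Scale-Free Training Approaches

Our algorithms are built from *sign tests*. Each worker holds $n\ge2$ i.i.d. real samples, and the workers are independent. All samples have the same mean $\mu$. A test returns a guess $\hat s\in\{\pm1\}$ of the sign of $\mu$, with ties broken as $+1$. Both tests below are unchanged when a worker rescales its samples.

### 4.1 Sign Test for Different Noise Distributions

Let $J=\min\{n,\lfloor(\log K)/7\rfloor\}$. If $J<22$, return the sign of the first worker's sample mean.

Otherwise, each worker forms the means $Y_1,\dots,Y_J$ of $J$ disjoint batches of size $\lfloor n/J\rfloor$, and computes

$$
\psi(Y)=\sum_{i=1}^J u_i\,\frac{Y_1}{|Y_1|+\dots+|Y_i|}.
$$

Here $U(x)=\sum_i u_ix^{i-1}$ is the polynomial density of Lemma 5, which concentrates near $x=1$. Return the sign of the sum of the $K$ values of $\psi$.

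### 4.2 Sign Test for Identical Distributions

Each worker forms the means $Y_1,Y_2$ of two disjoint batches of size $\lfloor n/2\rfloor$. For $z\in\mathbb C$, define the column vector

$$
v(y,z)=\big(|y|^z\mathbf 1_{y>0},\ |y|^z\mathbf 1_{y<0}\big)^{\top},\qquad v(0,z)=0.
$$

The worker computes the function $Z(\omega)=v(Y_1,i\omega)\,v(Y_2,i\omega)^*$ of $\omega\in\mathbb R$. It depends only on the two signs and on $|Y_1/Y_2|$. We use the Hilbert norm

$$
\|Z\|_\varpi^2=\int\|Z(\omega)\|_F^2\,\varpi(\omega)\,d\omega,\qquad \varpi(\omega)=\frac1{2\cosh(\pi\omega/2)},
$$

where $\varpi$ is a probability density.

For a law $P$ with $0<\mathbb E_PY^2<\infty$, let $Z_P$ be the mean of $Z$ when $Y_1,Y_2$ are i.i.d. from $P$. Put $\theta(P)=(\mathbb E_PY)^2/\mathbb E_PY^2$ and

$$
\mathcal C_\pm=\{Z_P:\ \pm\mathbb E_PY>0,\ \theta(P)\ge\theta_0\},\qquad\theta_0=\tfrac12K^{-1/4}.
$$

Average the workers' functions to obtain $\bar Z$, and return the sign of the nearer set $\mathcal C_\pm$.

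### 4.3 From Sign Tests to Optimization

To *test at $x$ with $n$ samples*, all workers query $x$ for $n$ iterations and apply the appropriate test to each coordinate.

**Algorithm 1 (bisection).** Start with the interval $[-D,D]$ in every coordinate. For $i=0,1,\dots$, while $n_i=\lfloor2^{-i/2}T/4\rfloor\ge2$, test at the vector of midpoints with $n_i$ samples. In coordinate $j$, keep the closed left half if $\hat s_j=1$ and the closed right half otherwise. Return the final midpoints. Note that $\sum_in_i\le T$.

**Algorithm 2 (sign descent).** Let $x_0=0$. For $i=0,\dots,R-1$, test at $x_i$ with $n$ samples and set $x_{i+1}=x_i-\eta\hat s$. Return one of $x_0,\dots,x_{R-1}$ uniformly at random.

Both algorithms are locally scale-free.

## 5 Convergence Analysis

### 5.1 Assumptions

We use the three assumptions of [1].

**Assumption 1 (smoothness).** $\nabla f$ is $L$-Lipschitz in the Euclidean norm.

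**Assumption 2 (bounded variance).** At every point and worker, coordinate $j$ of the stochastic gradient has variance at most $\sigma_j^2$.

**Assumption 3 (bounded gradient).** Every coordinate of every stochastic gradient has absolute value at most $G$.

We call $f$ *separable convex with radius $D$* if $f(x)=\sum_jf_j(x_j)$ and each $f_j$ is convex with a minimizer in $[-D,D]$.

### 5.2 Convergence Rate

**Challenges.** Skewed noise easily fools a fixed update rule. A general algorithm is harder to fool, because it sees all ratios between the gradients of each worker and can pool this information nonlinearly. In Case (B), two samples per worker already identify the sign of the mean as $K\to\infty$. We must hide that sign from all these ratios at once. The proofs are in the Appendix.

**Theorem 1.** *Consider either case. Let $d,T\ge1$ and $L,D,G,\sigma_j>0$, and put*

$$
\epsilon_j=\min\Big\{LD,\ \frac{\sigma_j}{\sqrt{T\bar S(T)}},\ \frac{G}{T\bar S(T)}\Big\}.
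$$

*There is a finite family of separable convex problems with radius $D$, satisfying Assumptions 1–3 and $f(0)-f_*\le D\sum_j\epsilon_j$, with the following property. For every locally scale-free algorithm, each of the inequalities*

$$
\mathbb Ef(\hat x)-f_*\ge cD\sum_j\epsilon_j,\qquad \mathbb E\|\nabla f(\hat x)\|^2\ge c\sum_j\epsilon_j^2
$$

*holds on some problem of the family.*

**Corollary 1.** *Fix all hyperparameters of D-Adam other than $\tau$. There is $\tau_0>0$ such that the bounds of Theorem 1 hold, with $c/2$ in place of $c$, for all $0\le\tau\le\tau_0$. The same is true of CD-Adam with a continuous compressor.*

**Remark 1.** Running D-Adam on $\lambda F$ with offset $\tau$ is the same as running it on $F$ with offset $\tau/\lambda$. So Corollary 1 also covers any fixed $\tau$ when the loss is multiplied by a large enough constant. The step-size condition of [1] excludes this regime, and Corollary 1 limits what an extension of that analysis to it can achieve.

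**Remark 2.** Suppose a locally scale-free method guarantees

$$
\mathbb E|f'(\hat x)|^2\le\sqrt{L\Delta\sigma_1^2/(sT)}+C_0L\Delta/T
$$

on all one-dimensional problems with $f(0)-f_*\le\Delta$, for all values of the constants. Choose $LD=\sigma_1/\sqrt{T\bar S(T)}$, $\Delta=LD^2$ and $G$ large. Theorem 1 gives $c\le\sqrt{\bar S(T)/s}+C_0/T$. Hence $s\le C\bar S(T)$ whenever $T\ge2C_0/c$.

**Theorem 2.** *In either case, suppose Assumptions 1 and 2 hold.*

*(i) If $f$ is separable convex with radius $D$, Algorithm 1 satisfies*

$$
\mathbb Ef(\hat x)-f_*\le \frac{CD\sum_j\sigma_j}{\sqrt{TS(T)}}+\frac{CdLD^2}{T^2}.
$$

*(ii) For any $f$ with $f(0)-f_*\le\Delta$, Algorithm 2 with $n\ge2$ and $\eta=\sqrt{\Delta/(dLR)}$ uses $T=nR$ iterations and satisfies*

$$
\mathbb E\|\nabla f(\hat x)\|_1\le\frac32\sqrt{\frac{dL\Delta}{R}}+\frac{C\sum_j\sigma_j}{\sqrt{nS(n)}}.
$$

Combining Theorem 1, for large $G$, with Theorem 2(i) gives the following.

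**Corollary 2.** *Fix $K,d,L,D$ and the $\sigma_j$. Consider separable convex problems with radius $D$ under Assumptions 1 and 2. For all large $T$, the minimax value of $\mathbb Ef(\hat x)-f_*$ over locally scale-free algorithms is $D\sum_j\sigma_j/\sqrt{sT}$, where*

$$
c\log K\le s\le C\log K\quad\text{in Case (A)},\qquad cK^{1/4}\le s\le CK^{1/4}\log^{3/2}K\quad\text{in Case (B)}.
$$

**Remark 3.** The loss comes from keeping the scales private. The sign of the pooled sample mean is invariant under a rescaling common to all workers. By Chebyshev's inequality, using it as the test gives Theorem 2 with $S=K$ in both cases.

**Remark 4.** The hard gradients are rare and large. The variance term in Theorem 1 can be the minimum only if $G\ge\sigma_j\sqrt{T\bar S(T)}$. The hard problem also depends on $T$. Thus Theorem 1 does not exclude linear speedup on a fixed problem after a problem-dependent transient.

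The gradient bound in Theorem 1 decays at least as fast as $1/T$. The next result reaches the $T^{-1/2}$ term. It uses the oracle model of [21] in place of Assumptions 2 and 3. Each worker receives an unbiased estimate $g$ with $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$, which need not be the gradient of a sample loss. The workers' oracles may differ in Case (A) and are identical in Case (B).

**Theorem 3.** *Let $S_*=\log K$ in Case (A) and $S_*=K^{1/4}\log^{3/2}K$ in Case (B). Let $L,\Delta,\sigma>0$, $\kappa=S_*L\Delta/\sigma^2$ and $T\ge\max\{\kappa,1/\kappa\}$. There is a dimension $d$, depending on $K,T,\kappa$, in which every zero-respecting locally scale-free algorithm has a problem with $L$-Lipschitz gradient, $f(0)-f_*\le\Delta$ and oracle variance at most $\sigma^2$, on which*

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge c\sqrt{\frac{L\Delta\sigma^2}{S_*T}}.
$$

**Remark 5.** Parallel SGD is zero-respecting and attains $O(\sqrt{L\Delta\sigma^2/(KT)}+L\Delta/T)$ in this model, in every dimension [22]. We do not claim that Theorem 3 is tight, since Theorem 2(ii) depends on $d$.

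## 6 Conclusion

Learning rates that are fully private and scale-free are incompatible with worst-case linear speedup under bounded variance, even when all workers draw from one distribution. On smooth separable convex problems, the remaining speedup is logarithmic in general and about $K^{1/4}$ for identical distributions. A method that does better needs a scale shared by the workers, such as a common second moment or a non-negligible offset. The logarithmic gap in Case (B) and the exact non-convex minimax rate remain open.

## 7 Appendix

### 7.1 Proof of Theorem 1

For $z\in\mathbb R^n$ let $N(z)=z/\|z\|_\infty$, with $N(0)=0$. The main step is to hide the sign of a mean from $K$ normalized samples.

**Lemma 1.** *For each $n\ge1$ there are $a\in[2,11]$ and a finitely supported distribution $\Pi$ over laws on $\mathbb R$ with the following properties. In Case (B), $\Pi$ is concentrated on one law.*

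1. *Every law in the support of $\Pi$ has $\mathbb E\zeta=1$, $\mathbb E|\zeta|=a$ and $|\zeta|\le Cn\bar S(n)$. In particular, $\mathbb E\zeta^2\le Cn\bar S(n)$.*
2. *Independently for each $k$, draw $P_k\sim\Pi$ and then $\zeta^{(k)}\sim P_k^{\otimes n}$. Then $V=(N(\zeta^{(k)}))_{k\le K}$ satisfies $\mathrm{TV}(V,-V)\le1/16$.*

*Proof in Case (A).* Put

$$
\delta=\frac1{8K},\qquad J=\min\{n,\lceil\log_2(128K)\rceil\},\qquad t_0=\frac1{24enJ}.
$$

Let $\mathcal P$ be the set of finitely supported laws on $[-4/t_0,4/t_0]$ whose positive and negative parts have means $2$ and $1$. These laws satisfy property 1 with $a=3$.

For any finitely supported $P$ and $\zeta\sim P^{\otimes n}$, let $\Lambda_P\in\ell^1(\mathbb R^n)$ be the law of $N(\zeta)$ minus the law of $-N(\zeta)$. It suffices to find a finite convex combination of $\{\Lambda_P:P\in\mathcal P\}$ with norm below $\delta$. Indeed, its weights define $\Pi$, and then $\mathrm{TV}(V,-V)\le K\delta/2$.

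Suppose there is none. By Hahn–Banach separation there is $\phi:\mathbb R^n\to[-1,1]$ such that

$$
\Phi(P):=\langle\phi,\Lambda_P\rangle\ge\delta\qquad\text{for all }P\in\mathcal P.
$$

Let $M\in[\delta,2]$ be the supremum of $|\Phi|$ over all finitely supported laws. The functional $\Phi$ is invariant under positive scaling and odd under reflection. So some finitely supported $P$ on $[-1,1]$ has $\Phi(P)\le-M/2$.

Let $P'$ be uniform on $\{A,-A'\}$, and let $P_t=(1-t)P+tP'$. Solving the two linear moment conditions gives $A,A'\in(0,4/t_0]$ with $P_{t_0}\in\mathcal P$. Conditioning on the number of samples drawn from $P'$, we have

$$
q(t):=\Phi(P_t)=\sum_{i=0}^nb_i\binom ni t^i(1-t)^{n-i},\qquad|b_i|\le2.
$$

Also $|q|\le M$ on $[0,1]$.

The coefficient of $t^i$ in $q$ is $\binom ni$ times an $i$-th difference of $(b_0,b_1,\dots)$. For $i\geq1$ it is therefore at most $2(2en/i)^i$ in absolute value. Let $q_J$ be the truncation of $q$ to degree $J$. If $J=n$, then $q_J=q$. Otherwise, on $[0,J/(4en)]$,

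$$
|q-q_J|\le\sum_{i>J}2^{1-i}\le\delta/8\le M/8.
$$

Hence $|q_J|\le9M/8$ on this interval, and Lemma 3 gives $|q_J'|\le9enJM$ there. The interval contains $t_0$, and $q_J(0)=q(0)$. It follows that

$$
q(t_0)\le-\tfrac12M+\tfrac38M+\tfrac18M=0,
$$

which contradicts $P_{t_0}\in\mathcal P$. ∎

*Proof in Case (B).* We combine a rare oscillating signal with a symmetric background that is very smooth on a logarithmic scale. A single signal sample then reveals almost nothing. A pair of signal samples is masked by pairs of background samples.

**Step 1: three functions.** Let $r\ge6$ be an integer, to be chosen later, and set

$$
w=e^{-r},\qquad M=er^2,\qquad R=4rM.
$$

Then $w\sqrt R\le1/4$. Let $\varrho_\alpha$ be the exponential density with mean $\alpha$. Writing $\hat g(z)=\int_0^\infty e^{-z\ell}g(\ell)\,d\ell$, define $b,u,h$ by

$$
\hat b(z)=\frac1{(1+Rz)(1+Mz)^r},\qquad \hat u(z)=\frac1{(1+z)(1+rz)^r},\qquad h=r^ru^{(r)}.
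$$

Both $b$ and $u$ are densities of sums of $r+1$ independent exponential variables. Extended by zero to $\mathbb R$, they have bounded, integrable weak derivatives up to order $r$. Moreover,

$$
\hat h(z)=\frac1{1+z}\Big(\frac{rz}{1+rz}\Big)^r.
$$

By Plancherel's identity, these functions and derivatives satisfy

$$
\|g\|_R^2:=\int_0^\infty \frac{g^2}{\varrho_R}=\frac R{2\pi}\int\Big|\hat g\Big(-\frac1{2R}+i\omega\Big)\Big|^2d\omega .
$$

On the line $\operatorname{Re}z=-1/(2R)$, for $0<\alpha\le M$, we have $|\alpha z|\le|1+\alpha z|$ and $|1+\alpha z|\ge1-1/(8r)$. Since $\|\varrho_R\|_R=1$ and $\|\varrho_1\|_R\le\sqrt R$, we obtain

$$
\|b^{(j)}\|_R\le2M^{-j}\ \ (0\le j\le r),\qquad\|u\|_R\le2\sqrt R,\qquad\int|h|\le\|h\|_R\le\sqrt R.\tag{1}
$$

Plancherel's identity on the imaginary axis gives $\int h^2\le1/2$. Consequently,

$$
\frac1{2e}\le\hat h(1)\le\int|h|e^{-\ell}\,d\ell\le\frac12,\qquad\hat b(1)\le w.\tag{2}
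$$

Finally, $b(\ell)=\mathbb E\varrho_R(\ell-\Gamma)$, where $\Gamma\ge0$ has mean $rM=R/4$. Thus, for $\ell\ge0$,

$$
b(\ell+R)\ge e^{-1}\,\mathbb P(\Gamma\le R)\,\varrho_R(\ell)\ge\tfrac14\varrho_R(\ell).\tag{3}
$$

**Step 2: the law.** Equip $\{\pm1\}\times\mathbb R$ with the uniform probability on signs times Lebesgue measure. Define probability densities

$$
q_\pm(s,\ell)=\gamma\, b(\ell)+w\big(2|h(\ell)|\pm s\,h(\ell)\big),\qquad\gamma=1-2w\int|h|\in[\tfrac12,1].
$$

Let $\zeta_0=0$ with probability $1-1/n$. Otherwise let $\zeta_0=se^{-\ell}$ with $(s,\ell)\sim q_+$. Replacing $q_+$ by $q_-$ gives the law of $-\zeta_0$. By (2),

$$
\mathbb E\zeta_0=\frac{w\hat h(1)}n\ge\frac w{2en},\qquad2\,\mathbb E\zeta_0\le\mathbb E|\zeta_0|\le\frac{2w}n.
$$

So $\zeta=\zeta_0/\mathbb E\zeta_0$ has mean $1$, mean absolute value in $[2,4e]\subset[2,11]$, and $|\zeta|\le2en\,e^r$.

**Step 3: removing the scale.** Condition on the positions of the nonzero samples, and suppose there are $m\ge1$ of them. The normalized sample is then equivalent to the signs $s_i$ together with the differences $\ell_i-\ell_1$. For a function $g$ of the $m$ pairs, put

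$$
\bar g(s,\ell)=\int_{\mathbb R}g(s,\ell+t\mathbf 1)\,dt,
$$

viewed as a function on $\{\ell_1=0\}$. If $g$ is a density, $\bar g$ is the density of the normalized sample.

For $g$ supported on $\ell\ge0$, the Cauchy–Schwarz inequality in $t$ gives

$$
[g]^2:=\int\frac{\bar g^2}{\overline{\varrho_R^{\otimes m}}}\le\int\frac{g^2}{\varrho_R^{\otimes m}}.\tag{4}
$$

The right side is multiplicative over tensor products. Also, $\bar g$ is unchanged by a common shift of all $\ell_i$. Hence (3) gives

$$
\overline{q_-^{\otimes m}}\ge8^{-m}\,\overline{\varrho_R^{\otimes m}}.\tag{5}
$$

**Step 4: expansion.** Expand $q_+^{\otimes m}-q_-^{\otimes m}$ by the number $j$ of factors $w(2|h|\pm sh)$. The terms with $j=0$ cancel.

There are at most $2^{m+1}$ products with $j\ge2$. By (1) and (4), each has seminorm $[\cdot]$ at most $(3w\sqrt R)^j2^{m-j}\le3^mw^2R$.

The terms with $j=1$ combine into $m$ terms of the form $2w\gamma^{m-1}s_1\,h\otimes b^{\otimes(m-1)}$, up to the order of the factors. Integrating by parts $r$ times gives

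$$
\int h(\ell_1+t)\prod_{i\ge2}b(\ell_i+t)\,dt=(-r)^r\int u(\ell_1+t)\,\frac{d^r}{dt^r}\prod_{i\ge2}b(\ell_i+t)\,dt .
$$

The derivative is a sum of $(m-1)^r$ products of derivatives of $b$, each of total order $r$. By (1), (4) and $(m-1)^r\le r^re^m$,

$$
[h\otimes b^{\otimes(m-1)}]\le r^r\cdot2\sqrt R\cdot r^re^m\cdot2^{m-1}M^{-r}=w\sqrt R\,(2e)^m.
$$

Thus the terms with $j=1$ also carry a factor $w^2$. Altogether,

$$
[q_+^{\otimes m}-q_-^{\otimes m}]\le C^mw^2R.
$$

**Step 5: choice of $r$.** By (5), the conditional $\chi^2$-divergence between the two normalized samples is at most $(8C^2)^mw^4R^2$. It is zero when $m=0$. The nonzero positions have the same law under both signs, and $\mathbb E\lambda^m\le e^{\lambda}$ for every $\lambda\ge1$. So the divergence for one worker is at most $C_1r^6e^{-4r}$, with $C_1$ absolute.

Relative entropy is additive over workers and is bounded by $\chi^2$. Pinsker's inequality therefore gives

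$$
\mathrm{TV}(V,-V)^2\le \tfrac12C_1Kr^6e^{-4r}.
$$

Take the least $r\ge6$ for which the right side is at most $1/256$. Minimality gives $r\le C\log K$, and then $e^r\le CK^{1/4}\log^{3/2}K$. Both properties follow. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $n=T$. Let $\mu_j=c_0\epsilon_j$ for a small absolute constant $c_0\le1$, and define

$$
F(x;\xi)=\sum_j\mu_j\Big(\xi_jx_j+D|\xi_j|\log\cosh\frac{x_j}D\Big),\qquad \partial_jF=\mu_j\Big(\xi_j+|\xi_j|\tanh\frac{x_j}D\Big).\tag{6}
$$

Up to a constant, term $j$ is the weighted logistic loss $\mu_jD|\xi_j|\log(1+e^{2\operatorname{sign}(\xi_j)x_j/D})$.

A problem is specified by signs $\nu_j$ and laws $P_{k,j}$ in the support of $\Pi$. Worker $k$ draws $\xi_j=\nu_j\zeta_j$ with independent $\zeta_j\sim P_{k,j}$. In Case (B) all workers have the same distribution. In both cases they have the same expected loss $f=\sum_jf_j$, where

$$
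f_j(y)=\mu_j\big(\nu_jy+aD\log\cosh(y/D)\big).
$$

We have $0\le f_j''\le11\mu_j/D$. The minimizer has absolute value $D\operatorname{artanh}(1/a)<D$, so $f_j(0)-\min f_j\le\mu_jD$. Lemma 1 gives $|\partial_jF|\le C\mu_jT\bar S(T)$ and $\mathbb E(\partial_jF)^2\le C\mu_j^2T\bar S(T)$. All assumptions therefore hold for small $c_0$.

Now draw the $\nu_j$ uniformly and the $P_{k,j}$ from $\Pi$, all independently. At a fixed query, multiplying $\xi_j$ by a positive constant multiplies $\partial_jF$ by that constant and leaves the other coordinates alone. By Definition 1 and induction on $t$, rescaling the sequence $(\xi_{t,j}^{(k)})_{t<T}$ changes neither the queries nor the output.

Hence $\hat x$ is a function of the seed and the normalized sequences. Only those of coordinate $j$ depend on $\nu_j$, and they are independent of the others. By Lemma 1, no rule guesses $\nu_j$ from them with probability above $17/32$. Therefore

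$$
\mathbb P(\nu_j\hat x_j\ge0)\ge15/32.
$$

On this event, $|f_j'(\hat x_j)|\ge\mu_j$ and $f_j(\hat x_j)\ge0$. On the other hand, $\log\cosh y\le y^2/2$ gives $\min f_j\le-\mu_jD/22$. Summing over $j$ proves each inequality on average over the finite family, and so for some member of it. ∎

*Proof of Corollary 1.* Take a hard problem for $\tau=0$ and fix all samples. We show by induction on $t$ that the iterates are continuous at $\tau=0$. If $v_{t,j}^{(k)}>0$ at $\tau=0$, the update is continuous there. Otherwise, since $\partial_jF$ in (6) vanishes only when $\xi_j=0$, we have $\xi_{s,j}^{(k)}=0$ for all $s\le t$. The update is then zero for every $\tau$. The communication steps are continuous as well. Fatou's lemma, applied to the nonnegative errors, completes the proof. ∎

### 7.2 Proof of Theorem 2

**Lemma 2.** *If the samples have mean $\mu\ne0$ and variance at most $\sigma^2$, the tests of Section 4 satisfy*

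$$
\mathbb P(\hat s\ne\operatorname{sign}\mu)\le\frac{C\sigma^2}{nS(n)\,\mu^2}.
$$

*Proof.* We count ties as errors, so by symmetry we may assume $\mu>0$. Let $\lambda$ be $\mu^2/\sigma^2$ times the batch size. Each batch mean $Y$ then satisfies

$$
\mathbb E(Y/\mu-1)^2\le1/\lambda,\qquad\theta:=\mu^2/\mathbb EY^2\ge\tfrac12\min\{\lambda,1\}.
$$

**Case (A).** If $J<22$, then $S(n)$ is bounded and Chebyshev's inequality suffices. Let $J\ge22$. It is enough to bound the error probability by $C/(\lambda J^2)$. We may assume $\lambda\ge480/J^2$, and then $\theta J^2\ge240$ at every worker.

Fix a worker and rescale its batch means so that $\mathbb EY^2=1$. Put $\alpha=\mathbb EY=\sqrt\theta$ and $a=\mathbb E|Y|\in[\alpha,1]$. Define

$$
\varphi(s)=\mathbb Ee^{-s|Y|},\qquad\chi(s)=\mathbb E\,Ye^{-s|Y|}.
$$

Writing $1/y=\int_0^\infty e^{-sy}ds$, and using Fubini's theorem and independence, we get

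$$
\mathbb E\psi=\int_0^\infty\chi(s)\,U(\varphi(s))\,ds.
$$

We have $|\chi|\le-\varphi'\le a$. From $1-e^{-y}\le y$ we also have $\chi(s)\ge\alpha-s$ and $-\varphi'(s)\ge a-s$. With $s_0=\alpha/2$, it follows that

$$
\chi\ge\frac{\alpha}{2a}(-\varphi')\ \text{ on }[0,s_0],\qquad1-\varphi(s_0)\ge\frac{a\alpha}4.
$$

By Lemma 5, $\beta:=\int_0^{\varphi(s_0)}U\le40/(J^2a\alpha)$. Split the integral at $s_0$ and substitute $x=\varphi(s)$. This gives

$$
\mathbb E\psi\ge\frac\alpha{2a}(1-\beta)-\beta\ge\frac\alpha{2a}\Big(1-\frac{120}{\theta J^2}\Big)\ge\frac\alpha4\ge\frac1J .
$$

Next let $\varepsilon=\max_i|y_i-1|$. Each ratio in $\psi(y)$ differs from its value at $(1,\dots,1)$ by at most $4\varepsilon$. This is a direct calculation for $\varepsilon\le1/2$, and otherwise holds because the ratios lie in $[-1,1]$. Applying it to the batch means divided by their mean gives $\operatorname{Var}\psi\le16\cdot24^{2J}J/\lambda$. Since $K\ge e^{7J}$ and $24^2<e^7$, Chebyshev's inequality bounds the error probability by

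$$
\frac{16J^3\,24^{2J}}{K\lambda}\le\frac C{\lambda J^2}.
$$

**Case (B).** We first show that if $P$ has positive mean and $P'$ has negative mean, then

$$
\|Z_P-Z_{P'}\|_\varpi\ge\theta(P)\,\theta(P').\tag{7}
$$

Both sides are unchanged when either law is rescaled, so assume both second moments equal $1$. Let $v_P(z)=\mathbb E_Pv(Y,z)$ and

$$
H(z)=\det\big(v_P(z),v_{P'}(z)\big).
$$

The function $H$ is continuous and bounded by $1$ on $0\le\operatorname{Re}z\le2$, and is analytic inside. For some $b,b'\ge0$,

$$
v_P(1)=\big(b+\sqrt{\theta(P)},\ b\big)^\top,\qquad v_{P'}(1)=\big(b',\ b'+\sqrt{\theta(P')}\big)^\top.
$$

Hence $H(1)\ge\sqrt{\theta(P)\theta(P')}$.

For $v,v'\in\mathbb C^2$ we have

$$
|\det(v,v')|^2=|\det(vv^*-v'v'^*)|\le\|vv^*-v'v'^*\|_F^2.
$$

Since $Z_P(\omega)=v_P(i\omega)v_P(i\omega)^*$, this gives $|H(i\omega)|\le\|Z_P(\omega)-Z_{P'}(\omega)\|_F$. Lemma 4 and Jensen's inequality now yield

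$$
H(1)^2\le\exp\int\log|H(i\omega)|\,\varpi(\omega)\,d\omega\le\|Z_P-Z_{P'}\|_\varpi,
$$

which proves (7).

Let $P$ be the law of a batch mean. It is enough to bound the error probability by $C/(\lambda K^{1/4})$, so assume $\lambda\ge K^{-1/4}$. Then $Z_P\in\mathcal C_+$. By (7), an error requires $\|\bar Z-Z_P\|_\varpi\ge\theta\theta_0/2$.

We always have $\|Z\|_\varpi\le1$. Moreover, the value of $Z$ at $(y_1,y_2)$ is within $C(|y_1-1|+|y_2-1|)$ of its value at $(1,1)$. On $[\frac12,\frac32]^2$ this follows from $|e^{it}-1|\le|t|$ and $\int\omega^2\varpi<\infty$. Elsewhere it follows from boundedness. So $\mathbb E\|Z-Z_P\|_\varpi^2\le C\min\{1,1/\lambda\}$, and Chebyshev's inequality bounds the error probability by

$$
\frac{C\min\{1,1/\lambda\}}{\sqrt K\,\min\{\lambda,1\}^2}\le\frac C{\lambda K^{1/4}}.\qquad∎
$$

*Proof of Theorem 2.* A probability is at most its square root, so Lemma 2 gives

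$$
|\mu|\,\mathbb P(\hat s\ne\operatorname{sign}\mu)\le C\sigma/\sqrt{nS(n)}.\tag{8}
$$

We apply (8) conditionally on the past.

(i) Fix a coordinate $j$ and follow the minimum of $f_j$ over the current interval. Let $z$ be the midpoint in round $i$. By convexity, this minimum is unchanged if the test is correct or if $f_j'(z)=0$. Otherwise it increases by at most $2^{-i}D|f_j'(z)|$.

We have $n_i\ge2^{-i/2}T/8$ and $S(n_i)\ge(n_i/T)S(T)$. By (8), the expected increase in round $i$ is at most $C2^{-i/2}D\sigma_j/\sqrt{TS(T)}$. These bounds form a geometric series. The final interval has half-length at most $64D/T^2$, and $|f_j'|\le2LD$ on it. Returning its midpoint therefore costs at most $128LD^2/T^2$. Summing over $j$ proves (i).

(ii) Smoothness and (8) give

$$
\mathbb Ef(x_{i+1})\le\mathbb Ef(x_i)-\eta\,\mathbb E\|\nabla f(x_i)\|_1+\frac{C\eta\sum_j\sigma_j}{\sqrt{nS(n)}}+\frac{dL\eta^2}2.
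$$

Sum over $i$ and divide by $\eta R$. ∎

### 7.3 Proof of Theorem 3

We chain $H$ blocks of sign tests so that each block takes $n$ iterations. The integers $H$ and $n$ are chosen at the end, with $Hn>T$.

**The function.** Let $x$ consist of $H$ blocks $x_h\in\mathbb R^m$. Given signs $\nu_{h,i}$, put

$$
y_h=\frac1m\sum_{i=1}^m\nu_{h,i}\tanh x_{h,i},\qquad y_0=1,\qquad y_{H+1}=-1.
$$

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define

$$
f_0(x)=-m\sum_{h=1}^H\Psi(y_{h-1})(1+y_h)+\frac14\sum_{h,i}\log\cosh x_{h,i}.
$$

With $A_h=\Psi(y_{h-1})+\Psi'(y_h)(1+y_{h+1})\in[0,C]$, its gradient is

$$
\partial_{h,i}f_0=-A_h\nu_{h,i}(1-\tanh^2x_{h,i})+\tfrac14\tanh x_{h,i}.\tag{9}
$$

The vectors $\sqrt m\,\nabla y_h$ are orthogonal and have norm at most $1$. The Hessian is a bounded diagonal matrix plus a tridiagonal combination of their outer products with bounded coefficients. So $f_0$ is $C_0$-smooth for an absolute constant $C_0$. Also, $f_0(0)-\min f_0\le2mH$.

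Suppose $y_H\le1/2$, and let $h$ be the first index with $y_h\le1/2$. Then $A_h\ge1$. At least $m/7$ indices $i$ have $z:=\nu_{h,i}\tanh x_{h,i}\le3/4$. For these, $-\nu_{h,i}\partial_{h,i}f_0\ge1-z^2-z/4\ge1/4$. Hence

$$
y_H\le1/2\quad\Longrightarrow\quad\|\nabla f_0(x)\|^2\ge m/112.\tag{10}
$$

**The oracle.** Take $a$ and $\Pi$ from Lemma 1 for this $n$. Draw the signs uniformly and laws $P_{k,h,i}$ from $\Pi$, all independently.

Let $h(x)$ be the largest $h\le H$ with $x_h\ne0$ or $y_{h-1}>1/4$. The gradient vanishes in all later blocks. Worker $k$ receives (9) with two changes, where $h=h(x)$.

- With fresh $\zeta_i\sim P_{k,h,i}$ and $\xi_i=\nu_{h,i}\zeta_i$, coordinate $(h,i)$ is replaced by
$$-A_h\xi_i(1-\tanh^2x_{h,i})+\frac{|\xi_i|}{4a}\tanh x_{h,i}.$$
- If $h>1$, the quantity $y_h$ inside $A_{h-1}$ is replaced by $\nu_{h,I}\tanh x_{h,I}$, for a fresh uniform index $I\in\{1,\dots,m\}$.

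This oracle is unbiased and has variance at most $CmnS_*$. It is the same for all workers in Case (B). We draw its randomness in advance for every iteration, worker and block.

**Progress.** Call the iterations $(h-1)n\le t<hn$ *phase $h$*, and regard the output as a query at time $T$. Consider an auxiliary run in which phase $h$ uses the oracle of the chain truncated to its first $h$ blocks, padded with zeros.

The truncated and true oracles agree at any point that vanishes beyond block $h$ and has $y_h\le1/4$. Since the algorithm is zero-respecting, its auxiliary queries in phase $h$ vanish beyond block $h$. Thus the two runs coincide if, for every $h$, all auxiliary queries in phase $h$ have $y_h\le1/4$.

In the auxiliary run, block $h$ of each response is zero before phase $h$. During phase $h$ we have $A_h=\Psi(y_{h-1})$. So $\nu_h$ enters only through at most $Kn$ signs $\nu_{h,I}$ and through the variables $\xi_i$. Each $\xi_i$ affects only coordinate $(h,i)$, which is positively homogeneous in it.

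As in Section 7.1, the queries of phase $h$ are therefore measurable with respect to the $\sigma$-field $\mathcal G$ generated by:

- the seed, the indices $I$, and all variables of earlier blocks;
- the revealed signs $\nu_{h,I}$ of this phase;
- for each $i$, the collection $V_i$ of the $K$ normalized length-$n$ sequences of $\xi_i$ from this phase.

Given $\mathcal G$, the unrevealed signs $\nu_{h,i}$ are independent with means $b_i=\mathbb E[\nu_{h,i}\mid V_i]$. The $b_i$ are i.i.d., and $\mathbb E|b_i|=\mathrm{TV}(V,-V)\le1/16$ by Lemma 1. For any query of phase $h$,

$$
\mathbb E[y_h\mid\mathcal G]\le\frac{Kn}m+\frac1m\sum_i|b_i|,\qquad\operatorname{Var}(y_h\mid\mathcal G)\le\frac1m.
$$

Suppose $m\ge16Kn$. Then $y_h>1/4$ requires that $\frac1m\sum_i|b_i|>1/8$ or that $y_h-\mathbb E[y_h\mid\mathcal G]>1/16$. By Chebyshev's inequality, this has probability at most $512/m$.

There are at most $KHn$ queries. Take $m=1024KHn$. With probability at least $1/2$, the two runs coincide and the output has $y_H\le1/4$. By (10) and averaging, some choice of signs and laws gives $\mathbb E\|\nabla f_0(\hat x)\|^2\ge m/224$.

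**Scaling.** Let $f(x)=(L\lambda^2/C_0)f_0(x/\lambda)$, scale the oracle accordingly, and write $\epsilon^2=m(L\lambda/C_0)^2$. This change of units preserves Definitions 1 and 2. The function $f$ is $L$-smooth, and the lower bound becomes $\epsilon^2/224$. For an absolute constant $C_2$, the initial gap is at most $C_2H\epsilon^2/L$ and the variance is at most $C_2nS_*\epsilon^2$.

Choose

$$
\epsilon^2=\frac1{4C_2}\sqrt{\frac{L\Delta\sigma^2}{S_*T}},\qquad H=\big\lfloor4\sqrt{\kappa T}\big\rfloor,\qquad n=\big\lfloor4\sqrt{T/\kappa}\big\rfloor.
$$

The gap is then at most $\Delta$ and the variance is at most $\sigma^2$. The condition $T\ge\max\{\kappa,1/\kappa\}$ ensures $Hn>T$. ∎

### 7.4 Additional Lemmas

**Lemma 3** (Markov's inequality [23])**.** *A real polynomial $q$ of degree at most $J$ satisfies $\max_{[0,u]}|q'|\le(2J^2/u)\max_{[0,u]}|q|$.*

**Lemma 4** (Hirschman's three-lines inequality [24, §1.3], rescaled)**.** *If $H$ is bounded and continuous on $0\le\operatorname{Re}z\le2$ and analytic inside, then*

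$$
2\log|H(1)|\le\int\big(\log|H(i\omega)|+\log|H(2+i\omega)|\big)\,\varpi(\omega)\,d\omega .
$$

**Lemma 5.** *For each $J\ge1$ there is a nonnegative polynomial $U(x)=\sum_{i=1}^Ju_ix^{i-1}$ with*

$$
\int_0^1U=1,\qquad\int_0^1(1-x)U(x)\,dx\le\frac{10}{J^2},\qquad\sum_i|u_i|\le24^J.
$$

*Proof.* The construction is classical. Let $\mathsf P_l$ be the Legendre polynomial of degree $l$, shifted to $[0,1]$. Put $m=\lceil J/2\rceil$, and let $x_*$ be the largest zero of $\mathsf P_m$. Take $U$ proportional to $(\mathsf P_m(x)/(x-x_*))^2$, with integral $1$. Its degree is $2m-2<J$.

Gaussian quadrature at the zeros of $\mathsf P_m$ is exact up to degree $2m-1$, so $\int_0^1(1-x)U=1-x_*$. Bruns' inequality [25, §6.21] gives $1-x_*\le\sin^2\frac\pi{2m+1}\le10/J^2$.

Since $|\mathsf P_l|\le1$ on $[0,1]$ and $\int_0^1\mathsf P_l^2=1/(2l+1)$, the coefficient of $\mathsf P_l$ in $U$ has absolute value at most $2l+1\le3^l$. The absolute values of the monomial coefficients of $\mathsf P_l$ sum to $\sum_i\binom li\binom{l+i}i\le8^l$. Hence $\sum_i|u_i|\le\sum_{l<J}24^l\le24^J$. ∎
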